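# The Dagum correlation functions and Poisson's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dagum function

$$\rho(\beta,\gamma)(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^\gamma,\qquad x\ge 0,\ \beta,\gamma>0,$$

gives a correlation function $\rho(\beta,\gamma)(\|\mathbf x\|^2)$ on every Euclidean space exactly when it is completely monotonic. Berg, Mateu and Porcu found necessary conditions and sufficient conditions for this. For $\beta>1$, their sufficient condition involves a threshold function $l$, whose continuity is the hard part of their argument. We give a short proof of their whole theorem, including the properties of $l$, in which that part reduces to one application of Poisson's formula in a half-plane. We also show that $\rho(\beta,\gamma)$ is completely monotonic for some $\gamma>0$ if and only if $\beta<2$.

## 1. Introduction

By a theorem of Schoenberg [12], a continuous function $\rho$ on $[0,\infty[$ is completely monotonic precisely when $\rho(\|\mathbf x\|^2)$ is positive definite in every dimension. Complete monotonicity is therefore the property to check when a correlation model is proposed for isotropic random fields on arbitrary Euclidean spaces. One such model, due to Porcu, Mateu, Zini and Pini [10], is the Dagum family

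$$\rho(\beta,\gamma)(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^\gamma,\qquad x\ge0. \tag{1.1}$$

The basic result on this family is Theorem 9 of Berg, Mateu and Porcu [3]. It says that complete monotonicity forces $\beta\gamma\le1$ and $\beta\le2$, holds if $\beta\gamma\le 1$ and $\beta\le1$, and fails if $\beta\gamma=1$ and $\beta>1$. It also holds if

$$1<\beta<\beta_*,\qquad 0<\gamma\le\frac{1-l(\beta)}{\beta+l(\beta)}.$$

Here $l(\beta)$ is the least $\alpha\ge0$ for which

$$f_{\alpha,\beta}(x)=\frac1{x^\alpha(1+x^\beta)} \tag{1.2}$$

is logarithmically completely monotonic. The function $l$ is an increasing homeomorphism of $[1,2]$ onto $[0,2]$, and $l(\beta_*)=1$. Later work, such as [4] on the Dagum spectral density, quotes the conditions from [3], and we know of no other proof of the full theorem.

Most of the effort in [3] goes into the continuity of $l$. The authors invert a Laplace transform by residues, split the result into a damped oscillation and an integral along the cut, and study each piece uniformly in the time variable, with separate limits at $\beta=1$ and $\beta=2$.

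We replace this analysis by one observation. For $1\le\beta<2$, the real part of $z^{\beta-1}/(1+z^\beta)$ on the imaginary axis is a constant multiple of a probability density, and $-l(\beta)/\beta$ is the infimum of its characteristic function. Densities that converge pointwise to a density converge in $L^1$, so this infimum is continuous in $\beta$.

The density itself is known. It is the fundamental solution of the fractional wave equation; see Gorenflo, Iskenderov and Luchko [6], Mainardi, Luchko and Pagnini [9], and Luchko [8], where it is derived from Mellin–Barnes integrals. Up to a power change of variable it is Lamperti's law [7]; see also [1]. Our contribution is its use for the threshold $l$. The reduction of (1.1) to (1.2), the substitution $x\mapsto x^r$ and the approach to the necessary conditions follow [3], but no result of that paper is assumed.

Section 2 lists the textbook facts that we need. Section 3 treats the function $l$, and Section 4 contains the main theorem. In Section 5 we compare the two proofs and enlarge the known range of parameters.

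## 2. Completely monotonic functions

Let $\mathcal C$ be the set of *completely monotonic* functions, that is, of $C^\infty$-functions $f$ on $]0,\infty[$ with

$$(-1)^nf^{(n)}(x)\ge0,\qquad x>0,\ n=0,1,\ldots. \tag{2.1}$$

It contains $x^{-\alpha}$ for $\alpha\ge0$. Since its members are non-increasing,

$$f\in\mathcal C,\ f>0\quad\Longrightarrow\quad f(0+)>0. \tag{2.2}$$

A positive $C^\infty$-function $f$ is *logarithmically completely monotonic*, written $f\in\mathcal L$, if $-f'/f\in\mathcal C$.

Bernstein's theorem identifies $\mathcal C$ with the Laplace transforms of positive measures on $[0,\infty[$ that converge for $x>0$ ([5], Section XIII.4). Write $\mathbb L[h](x)=\int_0^\infty e^{-xt}h(t)\,dt$. By uniqueness of Laplace transforms, for real, bounded and continuous $h$,

$$\mathbb L[h]\in\mathcal C\iff h\ge0. \tag{2.3}$$

The next lemma is classical, and we recall its proof.

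**Lemma 1.** *The set $\mathcal C$ is closed under products and contains $\mathcal L$. If $F\in\mathcal C$ and $0<r\le1$, then $F(x^r)\in\mathcal C$.*

**Proof.** By Leibniz's rule, the functions satisfying (2.1) up to a given order are closed under products. The other two assertions follow by induction on that order from

$$-f'=(-f'/f)\,f,\qquad -\frac{d}{dx}F(x^r)=rx^{r-1}\,(-F')(x^r),$$

the second induction being carried out for all $F\in\mathcal C$ at once. $\square$

We also use Poisson's formula ([2], Chapter 7): if $v$ is bounded and continuous for $\Re z\ge0$ and harmonic for $\Re z>0$, then

$$v(x)=\frac1\pi\int_{-\infty}^\infty\frac{x}{x^2+y^2}\,v(iy)\,dy,\qquad x>0. \tag{2.4}$$

## 3. The auxiliary family and its threshold

For $\beta>0$, put

$$u_\beta(x)=\frac{x^{\beta-1}}{1+x^\beta},\qquad\text{so that}\qquad -\frac{f_{\alpha,\beta}'(x)}{f_{\alpha,\beta}(x)}=\frac\alpha x+\beta u_\beta(x).$$

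For $0<\beta\le2$, define $l(\beta)=\inf\{\alpha\ge0\mid f_{\alpha,\beta}\in\mathcal L\}$, with $\inf\emptyset=\infty$, and let $m(\beta)=l(\beta)/\beta$. Each of the inequalities (2.1) for $a/x+u_\beta(x)$ is preserved when $a$ increases and under limits in $(a,\beta)$. Hence, for $0\le a<\infty$,

$$\frac ax+u_\beta(x)\in\mathcal C\iff a\ge m(\beta). \tag{3.1}$$

**Lemma 2.** *Let $1\le\beta<2$ and $\theta=\pi\beta/2$. Then*

$$p_\beta(y)=\frac2\pi\,\frac{y^{\beta-1}\sin\theta}{1+2y^\beta\cos\theta+y^{2\beta}}$$

*is a probability density on $]0,\infty[$, and*

$$u_\beta=\mathbb L[e_\beta],\qquad\text{where}\quad e_\beta(t)=\int_0^\infty\cos(ty)\,p_\beta(y)\,dy. \tag{3.2}$$

**Proof.** For $\Re z\ge0$, $z\neq0$, we have $|\arg z^\beta|\le\theta<\pi$, so $1+z^\beta\ne0$. Thus $u_\beta$ is holomorphic in the open half-plane. It is continuous on the closed half-plane because $\beta\ge1$, and bounded there because it vanishes at infinity. For $y>0$,

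$$\Re u_\beta(\pm iy)=\Re\,\frac{-iy^{\beta-1}(e^{i\theta}+y^\beta)}{|1+y^\beta e^{i\theta}|^2}=\frac\pi2\,p_\beta(y)>0.$$

Applying (2.4) to $\Re u_\beta$ gives

$$u_\beta(x)=\int_0^\infty\frac{x}{x^2+y^2}\,p_\beta(y)\,dy.$$

Multiply by $x$ and let $x\to\infty$. Monotone convergence yields $\int_0^\infty p_\beta=1$. Since $x/(x^2+y^2)=\int_0^\infty e^{-xt}\cos(ty)\,dt$, Fubini's theorem gives (3.2). $\square$

**Theorem 1.** *The function $l$ vanishes on $]0,1]$, is continuous and strictly increasing on $[1,2]$, and satisfies $l(2)=2$. Moreover, $l(\beta)/\beta$ is non-decreasing on $]0,2]$.*

**Proof.** *Values.* We have $m(1)=0$, since $u_1(x)=1/(1+x)\in\mathcal C$. We have $m(2)=1$ by (2.3), since $a/x+u_2(x)=\mathbb L[a+\cos t](x)$. For $\beta>1$, $u_\beta(0+)=0$, so $m(\beta)>0$ by (2.2) and (3.1).

*Monotonicity.* If $F(x)=a/x+u_\beta(x)\in\mathcal C$ and $0<r\le1$, then Lemma 1 gives

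$$\frac ax+u_{r\beta}(x)=x^{r-1}F(x^r)\in\mathcal C.$$

So $m$ is non-decreasing. It follows that $m\le1$, that $m=0$ on $]0,1]$, and that $l(\beta)=\beta m(\beta)$ is strictly increasing on $[1,2]$.

*Continuity.* With $a=m(2-)$, the left side of (3.1) holds for all $\beta<2$, hence in the limit for $\beta=2$. Thus $m(2-)=m(2)$.

For $1\le\beta<2$, formulas (2.3), (3.1) and (3.2) show that $m(\beta)$ is the least $a\ge0$ with $a+e_\beta\ge0$. Therefore, for $\beta,b\in[1,2[$,

$$|m(\beta)-m(b)|\le\sup_{t\ge0}|e_\beta(t)-e_b(t)|\le\int_0^\infty|p_\beta-p_b|=2\int_0^\infty(p_b-p_\beta)^+,$$

where the equality holds because both densities have mass 1 (this is Scheffé's argument [11]). The last integrand is at most $p_b$ and tends to $0$ pointwise as $\beta\to b$. By dominated convergence, $m(\beta)\to m(b)$. $\square$

Theorem 1 justifies the following notation from [3].

**Definition 1.** *The number $\beta_*\in\,]1,2[$ is the unique solution of $l(\beta)=1$.*

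***Remark 1.*** Put $e_2(t)=\cos t$. Since $e_1(t)=e^{-t}$ and $m>0$ on $]1,2]$, the proof shows that

$$l(\beta)=-\beta\inf_{t\ge0}e_\beta(t),\qquad1\le\beta\le2.$$

The function $\psi_\beta=1-e_\beta$ has Laplace transform $1/(x(1+x^\beta))$. So we also recover $l(\beta)=\beta(\sup\psi_\beta-1)$, which is formula (4.11) of [3]. In terms of the Mittag-Leffler function, $e_\beta(t)=E_\beta(-t^\beta)$ (cf. [8]), but we do not need this.

## 4. The Dagum family

We now prove Theorem 9 of [3], with its necessary condition $\beta\le2$ sharpened to $\beta<2$.

**Theorem 2.** *For $\beta,\gamma>0$,*

$$\rho(\beta,\gamma)\in\mathcal C\iff g(x):=\frac{x^{\beta\gamma-1}}{(1+x^\beta)^{\gamma+1}}\in\mathcal C, \tag{4.1}$$

*and these conditions imply $\beta\gamma\le1$ and $\beta<2$. Furthermore:*

(i) *$\rho(\beta,\gamma)\in\mathcal C$ whenever $\beta\gamma\le1$ and $\beta\le1$;*

(ii) *$\rho(\beta,1/\beta)\in\mathcal C$ if and only if $\beta\le1$;*

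(iii) *$\rho(\beta,\gamma)\in\mathcal C$ whenever $1<\beta<\beta_*$ and*

$$0<\gamma\le\frac{1-l(\beta)}{\beta+l(\beta)}. \tag{4.2}$$

*For each $\beta$ in* (iii), *the range* (4.2) *is non-empty and satisfies $\beta\gamma<1$.*

**Proof.** Write $\rho=\rho(\beta,\gamma)$. Since $\rho>0$ and $-\rho'=\beta\gamma g$, we have (4.1). Next,

$$-\frac{g'(x)}{g(x)}=\frac{1-\beta\gamma}{x}+\beta(1+\gamma)u_\beta(x). \tag{4.3}$$

*Sufficient conditions.* Let $\beta\le2$. Inequality (4.2) is equivalent to $1-\beta\gamma\ge\beta(1+\gamma)m(\beta)$. By (3.1) and (4.3), it therefore implies $g\in\mathcal L\subset\mathcal C$. This proves (iii). It also proves (i) and the "if" part of (ii), because $l(\beta)=0$ for $\beta\le1$. The last sentence of the theorem holds because $0<l<1$ on $]1,\beta_*[$.

*Necessary conditions.* Suppose $\rho\in\mathcal C$. Applying (2.2) to $g$ gives $\beta\gamma\le1$. If $\beta\gamma=1$, applying (2.2) to

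$$-g'(x)=\beta(1+\gamma)\,x^{\beta-1}(1+x^\beta)^{-\gamma-2}$$

gives $\beta\le1$, which completes (ii).

Finally, $\rho(0+)=1$, so $\rho$ is the Laplace transform of a probability measure and has a bounded holomorphic extension to $\Re z>0$. If $\beta\ge2$, this half-plane contains the sector $|\arg z|<\pi/\beta$. There the extension equals $1-(1+z^{-\beta})^{-\gamma}$, by the identity theorem. But this function is unbounded as $z\to e^{i\pi/\beta}$ within the sector. Hence $\beta<2$. $\square$

## 5. Comparison between the proofs and some conclusions

Lemma 2 and the continuity step of Theorem 1 take the place of the following parts of [3]:

- the contour integration and Fourier inversion in Theorem 4;
- the decomposition and change of variables (4.5)–(4.8);
- the uniform convergence of the two components, with their limits at both endpoints, in Theorem 7;
- the upper and lower estimates of the maximum in Corollary 1.

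Horn's characterization of $\mathcal L$ (Theorem 1 there) is not needed either.

The saving comes from staying on the imaginary axis. Moving the contour to the negative axis picks up the poles $e^{\pm i\pi/\beta}$, which run into the cut as $\beta\to1$ and make the integral along it degenerate. On the imaginary axis there is a single positive density, and at $\beta=1$ it is simply the Cauchy density.

The authors of [3] leave open whether their sufficient conditions give all admissible parameters. The same tools show that they do not.

**Corollary 1.** *If $1<\beta<2$ and*

$$0<\gamma\le\frac{1-\beta/2}{\beta+l(\beta)}, \tag{5.1}$$

*then $\rho(\beta,\gamma)\in\mathcal C$. In particular, this holds for $1<\beta<2$ and $0<\gamma\le(2-\beta)/(4\beta)$. Consequently, for $\beta>0$, there is a $\gamma>0$ with $\rho(\beta,\gamma)\in\mathcal C$ if and only if $\beta<2$.*

**Proof.** As noted in [3], $f_{1,2}=\mathbb L[1-\cos t]\in\mathcal C$, and so $f_{\beta/2,\beta}(x)=f_{1,2}(x^{\beta/2})\in\mathcal C$ by Lemma 1. Now

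$$g=f_{\beta/2,\beta}\cdot f_{\alpha,\beta}^{\,\gamma},\qquad\alpha=\frac{1-\beta/2}{\gamma}-\beta.$$

Condition (5.1) says that $\alpha\ge l(\beta)$. Thus $f_{\alpha,\beta}\in\mathcal L$, hence $f_{\alpha,\beta}^{\,\gamma}\in\mathcal L$, and $g\in\mathcal C$ by Lemma 1. The explicit bound follows from $l(\beta)\le\beta$, and the last assertion then follows from Theorem 2. $\square$

The range (5.1) is larger than (4.2) whenever $l(\beta)>\beta/2$. This is the case for $\beta_*\le\beta<2$ and, by continuity, for $\beta$ slightly below $\beta_*$. We do not determine the largest admissible $\gamma$ for $1<\beta<2$.

## References

[1] Altaymani, N. and Jedidi, W. (2023). New monotonicity and infinite divisibility properties for the Mittag-Leffler function and for the stable distributions. arXiv:2310.00695.

[2] Axler, S., Bourdon, P. and Ramey, W. (2001). *Harmonic Function Theory*, 2nd ed. New York: Springer.

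[3] Berg, C., Mateu, J. and Porcu, E. (2008). The Dagum family of isotropic correlation functions. *Bernoulli* **14** 1134–1149. arXiv:0705.0456.

[4] Faouzi, T., Porcu, E., Kondrashuk, I. and Malyarenko, A. (2021). A deep look into the Dagum family of isotropic covariance functions. arXiv:2106.14353.

[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

[6] Gorenflo, R., Iskenderov, A. and Luchko, Yu. (2000). Mapping between solutions of fractional diffusion-wave equations. *Fract. Calc. Appl. Anal.* **3** 75–86.

[7] Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* **88** 380–387.

[8] Luchko, Yu. (2013). Fractional wave equation and damped waves. *J. Math. Phys.* **54** 031505. arXiv:1205.1199.

[9] Mainardi, F., Luchko, Yu. and Pagnini, G. (2001). The fundamental solution of the space-time fractional diffusion equation. *Fract. Calc. Appl. Anal.* **4** 153–192. arXiv:cond-mat/0702419.

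[10] Porcu, E., Mateu, J., Zini, A. and Pini, R. (2007). Modelling spatio-temporal data: A new variogram and covariance structure proposal. *Statist. Probab. Lett.* **77** 83–89.

[11] Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* **18** 434–438.

[12] Schoenberg, I.J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39** 811–841.
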